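# When Does Equilibrium Put a Positively Weighted Portfolio on the Minimum-Variance Frontier?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when risk aversion and market clearing guarantee a positively weighted minimum-variance portfolio, whatever the utilities and asset supplies. Payoffs are non-negative and have a nonsingular covariance matrix. With a riskless asset, the guarantee for the tangency portfolio holds if and only if each payoff has a linear conditional expectation given the others. We then find all irreducible covariance matrices for which this is compatible with a nonzero third moment. They form an explicit family that extends the single-factor model by allowing nested funds. For the frontier of risky assets alone, we treat factor models with independent residuals that satisfy a rank condition. We also treat almost all multi-factor models with at least seven assets, under a skewness condition. In both cases, every equilibrium has a frontier portfolio without short sales only if there is such a portfolio at all positive prices.

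---

THE CAPITAL ASSET PRICING MODEL (CAPM) implies that some efficient portfolio holds every asset in a positive amount. This is among the weakest of its predictions, since it does not say which portfolio. It is natural to ask whether the prediction needs mean-variance investors at all, or whether it follows from equilibrium alone.

Green [7] raised this question. He showed that the frontier has no positively weighted portfolio exactly when some nontrivial position with zero cost and zero expected payoff is non-negatively correlated with every asset. Exact single-factor pricing excludes such positions, while exact two-factor pricing does not. He regarded his two-factor example as pathological, and suspected that deriving factor prices from marginal utilities would eliminate such behavior in reasonably large sets of assets.

This paper studies the question for a finite market, asking what is guaranteed for all risk-averse investors and all positive supplies. There are three results.

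First, we characterize the payoff distributions under which the tangency portfolio is positive in every equilibrium. Each payoff must have a linear conditional expectation given the others. For bounded payoffs, the same condition decides whether short-sale constraints can ever bind. It does so even if there are only two investors, with any two distinct coefficients of constant relative risk aversion.

Second, we determine which covariance matrices allow this when some portfolio is skewed. The classification involves no genericity assumption. After the assets of an irreducible market are rescaled, every covariance must equal either a common constant or the variance of one of the two assets, in a hierarchical pattern. Single-factor matrices have this form, and typical multi-factor matrices do not. Thus the line Green found between one factor and two reappears when prices are determined in equilibrium.

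Third, we consider Green's frontier of risky assets, where the zero-beta rate is free. In two broad classes of factor models, equilibrium provides no guarantee of its own. Either the payoffs put a portfolio without short sales on the frontier at all prices, or some equilibrium has short sales in every frontier portfolio.

Earlier work, beginning with Roll [14], largely takes the moments of returns as given. Tiemann [17] restricts factor prices so as to obtain positive weights, and Best and Grauer [3] study the corresponding restrictions on means. Brennan and Lo [4] show that randomly chosen frontiers rarely contain a positive portfolio, and Levy and Roll [12] reply that small price changes can restore one. Ross [15], Chamberlain [5], and Berk [2] give conditions for fund separation, mean-variance preferences, and the CAPM. We pose their kind of question for the much weaker property of positive weights. The sufficiency argument in our first theorem is a conditional form of a covariance argument familiar from the theory of diversification (Samuelson [16], Wright [18]). Linear conditional expectations given *every* linear combination characterize elliptical distributions (Hardin [8]) and underlie the regression results of Li and Duan [13]. Our condition involves only the individual assets. To our knowledge, the three theorems are new.

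Section I describes the economy. Sections II, III, and IV prove the three results in turn. Section V discusses special cases, and Section VI concludes.

## I. Notation and Equilibrium

There are $n\ge2$ risky assets with payoff vector $X\ge0$, mean $\mu$, and nonsingular covariance matrix $\Sigma$. Thus $\mu\gg0$, meaning that every component is positive. Let

$$A=\Sigma^{-1},\qquad z=X-\mu,\qquad Y=Az,\qquad h=A\mu. \tag{1}$$

Then $\mathbb E[Yz']$ is the identity matrix, and $Y_i/A_{ii}$ is the residual from the least-squares regression of $X_i$ on the other payoffs. We write $X_{-I}$ for the payoffs outside a set $I$, and $e_i$ for the $i$th unit vector. Portfolios are measured in shares. A portfolio $t$ is *skewed* if $\mathbb E(t'z)^3\ne0$.

A riskless bond paying one is the numeraire. An investor with $\theta$ shares and $c$ bonds has wealth $W=c+\theta'X$. The investor's utility $u$ is differentiable, strictly increasing, and strictly concave on an open interval containing the values of $W$, and $u'(W)$ is square integrable. An *equilibrium* consists of a price vector $p$ and finitely many such investors, each satisfying

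$$\mathbb E[u'(W)(X-p)]=0, \tag{2}$$

whose shareholdings add up to a supply vector $s\gg0$. By concavity, (2) is sufficient for optimality. Endowments and the supply of bonds are unrestricted. Equation (2) implies $p\gg0$.

Mean-variance efficient portfolios that may include the bond hold the risky assets in a non-negative multiple of

$$b=A(\mu-p)=-\frac{\mathbb E[u'(W)Y]}{\mathbb E[u'(W)]}. \tag{3}$$

We call $b$ the tangency portfolio. The minimum-variance frontier of the risky assets alone consists of the vectors $\theta$ in the span of $A\mu$ and $Ap$ with $p'\theta=1$. This span is also the span of $h$ and $b$. Since prices are positive, share holdings and value weights have the same signs.

We say that $X$ has *linear regressions* if $\mathbb E[X_i\mid X_{-i}]$ is an affine function of $X_{-i}$ for every $i$. Equivalently,

$$\mathbb E[Y_i\mid X_{-i}]=0,\qquad i=1,\dots,n. \tag{4}$$

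## II. Characterization of Positive Equilibria

The positions in Green's dual system have the form $A\nu$ with $\nu\ge0$, where $\nu$ is the vector of their covariances with the assets. Such a position has risk premium $\nu'b$. If the assets with which it covaries are in very small supply, it is nearly uncorrelated with the market. Its premium is then governed by its nonlinear dependence on the market, and the following lemma shows that any such dependence can make the premium negative.

LEMMA 1: *Let $\nu\ge0$ have support $I$, and suppose that $\mathbb E[\nu'Y\mid X_{-I}]$ is not almost surely zero. Then, for any $\nu^*\gg0$, there is a single-investor equilibrium in which $\nu'b<0<\nu^{*\prime}b$.*

*Proof:* A finite signed measure on the non-negative orthant is determined by its Laplace transform. Hence there is a nonzero $s$, zero on $I$ and positive elsewhere, such that $\mathbb E[\nu'Ye^{-W}]\ne0$ for $W=s'X$. Define $H(w)=\mathbb E[Y\mathbf 1\{W>w\}]$. This function is integrable on $(0,\infty)$, and Fubini's theorem gives

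$$\int_0^\infty H\,dw=\mathbb E[YW]=s,\qquad \int_0^\infty e^{-w}\nu'H\,dw=-\mathbb E[\nu'Ye^{-W}]\ne0. \tag{5}$$

So $\nu'H$ integrates to $\nu's=0$ but does not vanish almost everywhere. There is therefore a smooth, compactly supported $\phi_0\ge0$ with $\int_0^\infty\phi_0\,\nu'H\,dw<0$.

For $\epsilon,\eta>0$, put

$$\phi(w)=e^{-\eta w^2}+\epsilon\phi_0(w),\qquad u'(w)=1+\int_w^\infty\phi(v)\,dv.$$

This marginal utility is bounded, positive, and strictly decreasing. As $\eta\to0$,

$$-\mathbb E[u'(W)Y]=\int_0^\infty\phi H\,dw\longrightarrow s+\epsilon\int_0^\infty\phi_0H\,dw. \tag{6}$$

For small $\epsilon$, the limit has a negative inner product with $\nu$ and a positive one with $\nu^*$. Fix such an $\epsilon$, and then an $\eta$ for which the left side has the same two properties. By dominated convergence, they persist when the zero components of $s$ are made slightly positive. Defining $p$ by (2) gives the required equilibrium. Q.E.D.

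The constant 1 in $u'$ can be replaced by any larger number, which only rescales $b$. The construction therefore does not rely on high risk aversion.

THEOREM 1: *The following are equivalent.*

(i) *In every single-investor equilibrium, $b\ge0$.*

(ii) *$X$ has linear regressions.*

(iii) *In every equilibrium, $b\gg0$ and every investor holds a positive amount of every risky asset.*

*If $X$ is bounded and $\gamma_1\ne\gamma_2$ are any two fixed positive numbers, these are also equivalent to the following.*

(iv) *No risky asset is sold short in any equilibrium of two investors with constant relative risk aversions $\gamma_1$ and $\gamma_2$.*

*Proof:* Lemma 1 with $\nu=e_i$ shows that (i) implies (ii). Clearly (iii) implies (i) and (iv).

Suppose (ii) holds, and consider an investor with holdings $\theta$. Let $W_0=\mathbb E[W\mid X_{-i}]$, so that $W-W_0=\theta_iY_i/A_{ii}$. By (4),

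$$\mathbb E[u'(W)Y_i\mid X_{-i}]=\mathbb E\big[(u'(W)-u'(W_0))Y_i\mid X_{-i}\big]. \tag{7}$$

Wherever $Y_i\ne0$, the integrand on the right has the sign of $-\theta_i$. Since $\mathbb EY_i^2>0$, equation (3) shows that $b_i$ has the sign of $\theta_i$. This is true for every investor, and their holdings sum to $s_i>0$. Hence (iii) holds.

Finally, Lemma 1A in the Appendix shows that (iv) implies (ii). Q.E.D.

Independent payoffs have linear regressions, as do elliptical ones, so the condition does not in itself imply the CAPM. Its force depends on the covariance matrix, to which we now turn.

## III. Covariance Matrices That Permit Skewness

Call $\Sigma$ *irreducible* if the assets cannot be split into two mutually uncorrelated groups.

Call $\Sigma$ *nested* if the assets can be rescaled by nonzero numbers and given a strict partial order $\succ$ with two properties. First, any two assets above a common asset are comparable. Second, for some constant $\kappa$, the rescaled covariances $C_{jk}$ and variances $v_j=C_{jj}$ satisfy

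$$C_{jk}=\begin{cases}v_j&\text{if } j\succ k,\\ \kappa&\text{if } j \text{ and } k \text{ are distinct and incomparable.}\end{cases} \tag{8}$$

A single-factor matrix with nonzero betas is nested: divide each payoff by its beta and leave all pairs incomparable. For an example with a nontrivial order, begin with securities that have a common variance and a common covariance $\kappa$. Form equally weighted funds such that any two are either disjoint or contained one in the other. The funds satisfy (8), with the order given by inclusion.

THEOREM 2: *Let $\Sigma$ be irreducible. A necessary and sufficient condition for the existence of non-negative payoffs that have covariance matrix $\Sigma$, finite third moments, at least one skewed portfolio, and a positive tangency portfolio in every equilibrium is that $\Sigma$ be nested. When it is, the payoffs can be chosen bounded.*

*Proof:* Sufficiency follows from Theorem 1 and the construction in Lemma 2A.

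For necessity, Theorem 1 gives linear regressions. Scale each $z_j$ to unit variance, and let $\rho_{jk}$ denote the correlations. For a product $\xi$ of two of these variables, define

$$\Pi\xi=\sum_i\mathbb E[Y_i\xi]\,z_i. \tag{9}$$

This is the unique linear combination of the $z_i$ with $\mathbb E[z_l\,\Pi\xi]=\mathbb E[z_l\xi]$ for all $l$. By (4), there are numbers $\tau_j$ and $a_{jk}$ such that

$$\Pi(z_j^2)=\tau_jz_j,\qquad \Pi(z_jz_k)=a_{jk}z_j+a_{kj}z_k\quad(j\ne k). \tag{10}$$

Computing $\mathbb E[z_j^2z_k]$ from each formula gives

$$\rho_{jk}\tau_j=a_{jk}+\rho_{jk}a_{kj}. \tag{11}$$

If $\rho_{jk}=0$, then $a_{jk}=a_{kj}=0$. Otherwise call $j$ and $k$ neighbors, and put $\kappa_{jk}=a_{jk}a_{kj}/\rho_{jk}$. By (11),

$$a_{jk}/\rho_{jk}\ \text{ and }\ a_{kj}\ \text{ are the two roots of }\ g^2-\tau_jg+\kappa_{jk}=0. \tag{12}$$

*Step 1: The $\kappa_{jk}$ have a common value.* Let $k$ and $l$ be distinct neighbors of $j$. By (10) and (11),

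$$\mathbb E[z_jz_kz_l]=\rho_{jk}\rho_{jl}\tau_j+a_{kj}(\rho_{kl}-\rho_{jk}\rho_{jl}). \tag{13}$$

The same equation holds with $k$ and $l$ exchanged. If $\rho_{kl}\ne\rho_{jk}\rho_{jl}$, it follows that $a_{kj}=a_{lj}$, and (12) gives $\kappa_{jk}=\kappa_{jl}$.

If instead $\rho_{kl}=\rho_{jk}\rho_{jl}$, then $k$ and $l$ are neighbors. The corresponding equality fails when $k$ or $l$ takes the role of $j$, because no correlation is $\pm1$. The previous case then gives $\kappa_{jk}=\kappa_{kl}=\kappa_{jl}$. Irreducibility now yields a common value $\kappa$.

If any correlation is zero, then $\kappa=0$. Indeed, irreducibility then provides uncorrelated assets $k,l$ with a common neighbor $j$. For these, $0=\mathbb E[z_jz_kz_l]=a_{jk}\rho_{jl}$, so $a_{jk}=0$.

*Step 2: Rescaling.* Let $g_j$ be a root of $g^2-\tau_jg+\kappa=0$ of largest absolute value. It is real by (12), and $g_j^2\ge|\kappa|$.

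Suppose $g_j=0$. Then both roots vanish, so $\kappa=0$ and $a_{jk}=a_{kj}=0$ for each neighbor $k$. By (11) with $j$ and $k$ exchanged, $\tau_k=0$, and hence $g_k=0$. This spreads to all assets and makes every third moment zero, contrary to assumption. Thus every $g_j$ is nonzero.

Put $w_j=g_jz_j$, with variances $v_j=g_j^2$ and covariances $C_{jk}$. Write $\Pi(w_jw_k)=\alpha_{jk}w_j+\alpha_{kj}w_k$, so that $\alpha_{jk}=g_ka_{jk}$. For neighbors, the roots in (12) are $g_j$ and $\kappa/g_j$ in some order. Therefore

$$(\alpha_{kj},\alpha_{jk})=(\kappa,\ C_{jk})\quad\text{or}\quad(\alpha_{kj},\alpha_{jk})=(v_j,\ \kappa C_{jk}/v_j). \tag{14}$$

The same holds with $j$ and $k$ exchanged. The second alternative cannot occur both times. That would give $v_jv_k=\kappa C_{jk}$, whereas $|\kappa|\le\sqrt{v_jv_k}$ and $|C_{jk}|<\sqrt{v_jv_k}$. Hence, for at least one ordering of the pair,

$$\Pi(w_jw_k)=\kappa w_j+C_{jk}w_k,\qquad C_{jk}\in\{\kappa,v_j\}. \tag{15}$$

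This also holds for uncorrelated pairs, for which $\kappa=0$.

*Step 3: The order.* For $j\ne k$, define $j\succ k$ to mean $C_{jk}=v_j$. This implies $v_j<v_k$. By (15), incomparable pairs have covariance $\kappa$, which proves (8). Moreover, (15) holds in the order written whenever $j\succ k$ or the pair is incomparable. For if it holds in the opposite order, then $C_{jk}=\kappa$ and the two versions coincide.

Suppose $j\succ k\succ l$. Computing $\mathbb E[w_jw_kw_l]$ from the pairs $(j,k)$ and $(k,l)$ gives

$$\kappa C_{jl}+v_jv_k=\kappa v_j+v_kC_{jl}.$$

Since $v_k>v_j\ge|\kappa|$, we obtain $C_{jl}=v_j$. Thus $\succ$ is transitive.

Suppose $j\succ l$ and $k\succ l$, with $j$ and $k$ distinct and incomparable. The pairs $(j,l)$ and $(j,k)$ give

$$\kappa^2+v_jv_k=\kappa(v_j+v_k).$$

Then $v_j$ or $v_k$ equals $\kappa=C_{jk}$, so $j$ and $k$ are comparable, a contradiction. Hence $\Sigma$ is nested. Q.E.D.

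The theorem yields a test that uses only a few correlations and one third moment.

COROLLARY: *Suppose third moments are finite and some portfolio is skewed. Suppose also that $\rho_{kl}\ne\rho_{jk}\rho_{jl}$ for all distinct $j,k,l$, and that $\rho_{ij}\rho_{kl}\ne\rho_{ik}\rho_{jl}$ for some four distinct assets. Then the tangency portfolio has a short position in some equilibrium. If payoffs are bounded, then for any two distinct constant relative risk aversions there is also a two-investor equilibrium with a short sale.*

*Proof:* The first restriction on correlations implies irreducibility. Suppose $\Sigma$ is nested. If $j\succ k$ and a third asset $l$ is not below $j$, then (8) gives $\rho_{kl}=\rho_{jk}\rho_{jl}$. So either no assets are comparable, or one asset lies above all the others and there are no further relations. In both cases, $\rho_{ij}\rho_{kl}=\rho_{ik}\rho_{jl}$ for every four distinct assets. Thus $\Sigma$ is not nested, and Theorems 1 and 2 apply. Q.E.D.

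## IV. Equilibria with Short Sales in Every Frontier Portfolio

A short position in the tangency portfolio leaves open the possibility that another frontier portfolio has none. One way this can happen has nothing to do with equilibrium. The vector $h$ does not depend on prices, and a positive multiple of it is always on the frontier. If $h\ge0$, there is a frontier portfolio without short sales at any prices.

Since $\mu'h>0$, the only other case is that $h$ has components of both signs. In that case a weaker form of (4) remains necessary.

LEMMA 2: *Suppose every single-investor equilibrium has a frontier portfolio without short sales. If $h_i>0>h_j$, then*

$$\mathbb E\left[\frac{Y_i}{h_i}-\frac{Y_j}{h_j}\ \Big|\ X_{-\{i,j\}}\right]=0. \tag{16}$$

*Proof:* Let $\nu=e_i/h_i-e_j/h_j$. Then $\nu\ge0$ and $\nu'h=0$. Because $h$ has both signs, there is also a $\nu^*\gg0$ with $\nu^{*\prime}h=0$. If (16) fails, Lemma 1 gives an equilibrium with $\nu'b<0<\nu^{*\prime}b$. A positive combination $\bar\nu\gg0$ of $\nu$ and $\nu^*$ is then orthogonal to both $h$ and $b$. Their span therefore contains no nonzero non-negative vector. Q.E.D.

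The position $A\bar\nu$ in this proof has zero cost, zero expected payoff, and positive covariance with every asset. It is the hedge portfolio of Green's Theorem 2.

We now consider factor models, $\Sigma=BB'+\Omega$, where $B$ is $n\times K$ with rows $B_l$, and $\Omega$ is diagonal with positive entries. There are two classes.

*Class A (independent residuals).* Here $K\ge1$ and $X=\mu+Bf+\varepsilon$. The vector $f$ has mean zero and identity covariance matrix. The residuals have mean zero and covariance matrix $\Omega$, and $f,\varepsilon_1,\dots,\varepsilon_n$ are mutually independent. After any two rows of $B$ are deleted, the remaining rows contain two disjoint sets of rank $K$. This rank condition is of the type used by Anderson and Rubin [1].

*Class B (arbitrary dependence).* Here $K\ge2$, $n\ge7$, and third moments are finite. Every set of $n-2$ assets contains a skewed portfolio with zero expected payoff. The parameters $(\mu,B,\Omega)$ lie outside a set of Lebesgue measure zero, described in Lemma 3A, that does not depend on any other feature of the distribution.

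The skewness requirement holds, for example, if $X_i/\mu_i-X_j/\mu_j$ is skewed for three disjoint pairs of assets.

THEOREM 3: *For payoffs in Class A or Class B, the following are equivalent.*

(i) *Every single-investor equilibrium has a frontier portfolio without short sales.*

(ii) *$\Sigma^{-1}\mu\ge0$.*

(iii) *At every price vector $p\gg0$, there is a frontier portfolio without short sales.*

*Proof:* We have seen that (ii) implies (iii), and (iii) implies (i). Suppose that (i) holds and $h$ has components of both signs.

*Class A.* Choose $h_i>0>h_j$, let $\nu$ be as in Lemma 2, and put $y=A\nu$. By (16), $\mathbb E[y'z\,e^{-t'X}]=0$ for every $t\ge0$ with $t_i=t_j=0$. Since $X_l\ge0$, the independent variables $B_lf$ and $\varepsilon_l$ are each bounded below. Dividing by $\mathbb Ee^{-t'X}$ and using independence gives

$$F(B't)+\sum_{l\ne i,j}y_lG_l(t_l)=0, \tag{17}$$

where

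$$F(v)=\frac{\mathbb E[y'Bf\,e^{-v'f}]}{\mathbb Ee^{-v'f}},\qquad G_l(x)=\frac{\mathbb E[\varepsilon_le^{-x\varepsilon_l}]}{\mathbb Ee^{-x\varepsilon_l}}.$$

Let $t_l>0$ for all $l\ne i,j$. Then $B't$ ranges over an open set on which the Laplace transform of $f$ is finite, so these functions are smooth.

Differentiating (17) in two distinct variables $t_k,t_l$ gives $B_k\,\nabla^2F(B't)\,B_l'=0$. Take $k$ and $l$ from the two disjoint sets of rank $K$. It follows that $\nabla^2F(B't)=0$. Differentiating twice in $t_l$ now gives $y_lG_l''=0$.

The function $G_l$ is strictly decreasing, since its derivative is minus a variance. It is also bounded below, since $\varepsilon_l$ is. It therefore cannot be affine on $(0,\infty)$, and so $y_l=0$ for all $l\ne i,j$.

For these $l$, we have $0=\nu_l=(\Sigma y)_l=B_lB'y$. Hence $B'y=0$, and $y=\Omega^{-1}\nu$ is non-negative and nonzero. This gives $\mu'y>0$, whereas $\mu'y=h'\nu=0$.

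*Class B.* By Lemma 3A, $h$ has no zero component. If each sign occurs at least three times, let $J$ contain all the assets. Otherwise, let $J$ contain those with the more frequent sign. Then $J$ has at least $n-2\ge5$ members, and removing any two of them from the market leaves both signs represented.

For $j,k\in J$, possibly equal, Lemma 2 therefore shows that $\mathbb E[Y_iz_jz_k]/h_i$ is the same for all $i\notin\{j,k\}$. Lemma 3A then implies that no portfolio of $J$ with zero expected payoff is skewed. This contradicts the definition of Class B. Q.E.D.

The differentiation argument for Class A adapts a classical method for characterizing normality by linear regression (see Kagan, Linnik, and Rao [10]). Here limited liability excludes the normal case.

## V. Examples

### A. One Factor with Independent Residuals

Let $\Sigma=\beta\beta'+\Omega$, with $\beta\gg0$, residual variances $\omega_i>0$, and $n\ge4$. Put $\lambda_i=\beta_i^2/\omega_i$. Inverting $\Sigma$ shows that $h\ge0$ if and only if

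$$\min_i\frac{\mu_i}{\beta_i}\ \ge\ \frac{\sum_j\lambda_j(\mu_j/\beta_j)}{1+\sum_j\lambda_j}. \tag{18}$$

When $\sum_j\lambda_j$ is large, the smallest ratio must nearly equal the weighted average. If (18) fails and the factor and residuals are independent, Theorem 3 gives an equilibrium with short sales all along the frontier.

This is consistent with Green's single-factor result, which assumes exact factor pricing. In a finite market, residual risk is priced, and the resulting departures from exact pricing can remove every positive portfolio.

### B. One Factor with Dependent Residuals

The same means and covariances can produce the opposite outcome. Choose $r>0$ with $\beta_i\sqrt r\le\mu_i$ for all $i$. Let $\Gamma$ be gamma distributed with shape $r$ and unit scale. Given $\Gamma$, let the $N_i$ be independent Poisson variables with means $\lambda_i\Gamma$. Put

$$X_i=\mu_i-\beta_i\sqrt r+\delta_iN_i,\qquad \delta_i=\frac{\omega_i}{\beta_i\sqrt r}. \tag{19}$$

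These payoffs are non-negative, with mean $\mu$ and covariance matrix $\beta\beta'+\Omega$. The linearity of conjugate posterior means (Jewell [9], Diaconis and Ylvisaker [6]) gives

$$\mathbb E[N_i\mid N_{-i}]=\lambda_i\,\frac{r+\sum_{j\ne i}N_j}{1+\sum_{j\ne i}\lambda_j}.$$

By Theorem 1, the tangency portfolio is positive in every equilibrium, whether or not (18) holds.

The CAPM nevertheless fails. Consider a single investor with $u'(w)=e^{-w}$, and let $x_i=1-e^{-\delta_is_i}$ and $Z=1+\sum_j\lambda_jx_j$. Then $\mu_i-p_i=\beta_i\sqrt r\,(Z-1+x_i)/Z$, and so

$$b_i=\frac{1-e^{-\delta_is_i}}{\delta_iZ}. \tag{20}$$

This is proportional to $s$ only when the products $\delta_is_i$ are all equal. Green's view that positive weights are not peculiar to the CAPM thus has an exact equilibrium example, for every $\mu\gg0$ and every single-factor matrix with positive betas.

## VI. Conclusions

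Risk aversion and market clearing guarantee a positive tangency portfolio exactly when regressions among the payoffs are linear. In an irreducible market with finite third moments and any skewness, this confines the covariance matrix to the nested family. In the factor models of Section IV, freedom to choose the zero-beta rate does not help, except where the conclusion already holds at all prices. A frontier with no positive portfolio is therefore evidence against the CAPM, but it is not by itself evidence against equilibrium among risk-averse investors with common beliefs.

These results concern guarantees. They do not measure how large or how frequent the short positions are, and they apply to the whole market rather than to subsets of a larger one. The utilities in Lemma 1 need not have the preference for skewness assumed by Kraus and Litzenberger [11]. Part (iv) of Theorem 1 shows that restricting attention to power utilities does not weaken the condition for the absence of short sales. How far such a restriction weakens the condition for a positive frontier portfolio remains open.

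## Appendix

LEMMA 1A: *Suppose $X$ is bounded and (4) fails for asset $i$. For any distinct $\gamma_1,\gamma_2>0$, there is an equilibrium of two investors with these constant relative risk aversions in which asset $i$ is sold short.*

*Proof:* For $\theta$ near zero, give an investor with risk aversion $\gamma$ the wealth $1+\theta'z/\gamma$. This requires $\theta/\gamma$ shares and a positive holding of bonds. Marginal utility is

$$m=(1+\theta'z/\gamma)^{-\gamma}=\sum_{l\ge0}\frac{(-1)^lc_l(\gamma)}{l!}(\theta'z)^l,\qquad c_l(\gamma)=\prod_{r=0}^{l-1}\Big(1+\frac r\gamma\Big). \tag{A1}$$

These holdings are optimal at prices $\mu-\Sigma b_\gamma(\theta)$, where $b_\gamma(\theta)=-\mathbb E[mY]/\mathbb Em$. The map $b_\gamma$ is smooth, vanishes at zero, and has identity Jacobian there.

Let $L$ be the least integer for which $R(\theta)=\mathbb E[Y_i(\theta'z)^L]$ is not identically zero on $\theta_i=0$. It exists, since otherwise $\mathbb E[Y_ie^{\theta'z}]$ would vanish on that hyperplane and (4) would hold. Also $L\ge2$. Choose $\theta^0$ with $\theta_i^0=0$, all other components positive, and $R(\theta^0)\ne0$.

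Fix $b_{-i}=\epsilon\theta^0_{-i}$ for small $\epsilon>0$. By the inverse function theorem, each investor has holdings with $\theta_i=0$ and $\theta=\epsilon\theta^0+O(\epsilon^2)$ that produce this $b_{-i}$. By (A1), the corresponding value of $b_i$ is

$$\frac{(-1)^{L+1}}{L!}\,c_L(\gamma)R(\theta^0)\epsilon^L+O(\epsilon^{L+1}). \tag{A2}$$

Since $c_L$ is strictly decreasing, these values differ for the two investors when $\epsilon$ is small. Choose $b_i$ strictly between them.

Near zero, the $i$th component of $b_\gamma^{-1}$ is strictly increasing in $b_i$. At the prices $\mu-\Sigma b$, one investor is therefore long in asset $i$ and the other is short. Both are long in every other asset. Multiplying the first investor's shares and bonds by a large constant preserves (2) and makes all supplies positive. Q.E.D.

LEMMA 2A: *If $\Sigma$ is nested, there are bounded non-negative payoffs with covariance matrix $\Sigma$, linear regressions, and a skewed portfolio.*

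*Proof:* It suffices to construct a bounded, centered vector for the rescaled matrix $C$ in (8). We can then undo the scaling and add constants. Write $j\succeq k$ if $j\succ k$ or $j=k$. Define $T_{jkl}=T_{kjl}$ by

$$T_{jkl}=\kappa C_{jl}+C_{jk}C_{kl}\quad\text{if } j\succeq k \text{ or } j,k \text{ are incomparable.} \tag{A3}$$

Up to relabeling, every triple has one of the four patterns below. In each, (A3) gives the stated value whichever pair is listed first.

| Pattern | Value |
|---|---|
| $j\succeq k\succeq l$ | $v_j(\kappa+v_k)$ |
| $j\succeq k$, with $l$ incomparable to both | $\kappa(\kappa+v_j)$ |
| $j$ above the incomparable pair $k,l$ | $2\kappa v_j$ |
| All three incomparable | $2\kappa^2$ |

Thus $T$ is symmetric. Let $P(t)=\sum T_{jkl}t_jt_kt_l$. This cubic is nonzero. Otherwise $T_{jjj}=0$ would give $v_j=-\kappa$ for all $j$, and (8) would make every correlation $\pm1$.

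By (A3), $C^{-1}$ maps the vector $(T_{jkl})_l$ into the span of $e_j$ and $e_k$. Hence

$$(C^{-1}\nabla P(t))_i=0\quad\text{whenever } t_i=0. \tag{A4}$$

Let $f_0$ be the uniform density on the ellipsoid $z'C^{-1}z\le n+2$, which has covariance matrix $C$. Let $f_1$ be a smooth density that depends only on $z'C^{-1}z$ and has compact support in the interior of the ellipsoid. For small $\epsilon>0$, the function $f_0-\epsilon P(\partial)f_1$ is a density. Its moment generating function is

$$M(t)=M_0(t)+\epsilon P(t)M_1(t), \tag{A5}$$

where $M_0$ and $M_1$, the moment generating functions of $f_0$ and $f_1$, depend only on $t'Ct$.

The mean is therefore zero, the covariance matrix is $C$, and $\mathbb E(t'z)^3=6\epsilon P(t)$. Functions of $t'Ct$ satisfy (A4), and (A4) is preserved by sums and products. Thus $\mathbb E[Y_ie^{t'z}]=(C^{-1}\nabla M(t))_i=0$ whenever $t_i=0$, which gives (4). Q.E.D.

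LEMMA 3A: *Let $K\ge2$. For almost every $(\mu,B,\Omega)$, the vector $h$ has no zero component and the following holds for every distribution with these first two moments and finite third moments. Let $J$ contain at least five assets. Suppose that, for all $j,k\in J$, the ratio $\mathbb E[Y_iz_jz_k]/h_i$ is the same for every $i\notin\{j,k\}$. Then no portfolio of $J$ with zero expected payoff is skewed.*

*Proof:* Rescale the assets so that every $\mu_i=1$. For a fixed $j$, and for $k,l\ne j$, define

$$\bar z_k=z_k-\frac{\Sigma_{jk}}{\Sigma_{jj}}z_j,\qquad m_k=1-\frac{\Sigma_{jk}}{\Sigma_{jj}},\qquad S_{kl}=\frac{\mathbb E[\bar z_k\bar z_l]}{m_km_l}.$$

We impose three conditions, for every choice of distinct indices.

(a) No $h_i$ and no $m_k$ is zero.

(b) On any four assets other than $j$, the equations

$$(x_k-x_l)S_{kl}+(x_l-x_i)S_{li}+(x_i-x_k)S_{ik}=0, \tag{A6}$$

one for each triple, have only constant solutions $x$.

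(c) Any two rows of $\Sigma$ and the vector of ones are linearly independent when restricted to any three other assets.

Each condition is ensured by the nonvanishing of finitely many rational functions of the parameters. It is enough to show that none of these is identically zero, and examples with two nonzero columns in $B$ suffice. For (a), take $B=0$. For (c), give the two assets the loadings $(1,0),(0,1)$, and the three others $(0,0),(1,0),(0,1)$. For (b), take $B_j=0$ and give the four assets the loadings $(1,0),(0,1),(1,1),(1,-1)$. Equations (A6) then yield $x_1=x_2$, $x_3=x_4$, and $2x_4=x_1+x_2$. Thus (a)–(c) hold almost everywhere.

From now on, all indices lie in $J$. Let $\phi_{jk}$ be the common ratio in the hypothesis. With $\Pi$ as in (9), there are numbers $a_{jk}$ and $\tau_j$ such that

$$\Pi(z_jz_k)=a_{jk}z_j+a_{kj}z_k+\phi_{jk}h'z\quad(j\ne k),\qquad \Pi(z_j^2)=\tau_jz_j+\phi_{jj}h'z. \tag{A7}$$

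Note that $\mathbb E[z_l\,h'z]=1$. Fix $j$, and put $\psi_k=\phi_{jk}-\phi_{jj}\Sigma_{jk}/\Sigma_{jj}$. Then

$$\mathbb E[z_j\bar z_k\bar z_l]=a_{kj}m_km_lS_{kl}+\psi_km_l.$$

Symmetry in $k$ and $l$ gives $(a_{kj}-a_{lj})S_{kl}=\psi_l/m_l-\psi_k/m_k$. So $x_k=a_{kj}$ solves (A6). By (b), $a_{kj}$ has a value $d_j$ that does not depend on $k$.

Put $\eta_j=\tau_j-d_j$. Computing $\mathbb E[z_j^2z_k]$ from both parts of (A7) gives

$$\phi_{jk}=\eta_j\Sigma_{jk}+\phi_{jj}-d_k\Sigma_{jj}. \tag{A8}$$

Substituting this into (A7) shows that, for $k,l\ne j$,

$$\mathbb E[z_jz_kz_l]=d_j\Sigma_{kl}+\phi_{jj}+\eta_j\Sigma_{jj}-\Sigma_{jj}(\eta_jm_k+d_km_l).$$

By symmetry, $(d_k-\eta_j)/m_k$ is the same for all $k\ne j$. In particular, $d_k$ is an affine function of $\Sigma_{jk}$ for $k\ne j$.

Given any three assets in $J$, apply this conclusion with two other assets in the role of $j$. Condition (c) forces $d$ to be constant on the three. Hence all the $d_k$ equal one number $d$. Since the $m_k$ are not all equal, again by (c), we also have $\eta_j=d$.

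Equation (A8) now shows that $\phi_{jk}-d\,\Sigma_{jk}$ equals one constant $c$ for all $j$ and $k$, including $j=k$. Therefore

$$\mathbb E[z_jz_kz_l]=d(\Sigma_{jk}+\Sigma_{jl}+\Sigma_{kl})+c.$$

For any portfolio $t$ of assets in $J$, it follows that

$$\mathbb E(t'z)^3=3d\,(\mu't)(t'\Sigma t)+c\,(\mu't)^3, \tag{A9}$$

which vanishes when $\mu't=0$. Q.E.D.

## REFERENCES

1. T. W. Anderson and H. Rubin. "Statistical Inference in Factor Analysis." *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* 5 (1956), 111–50.
2. J. B. Berk. "Necessary Conditions for the CAPM." *Journal of Economic Theory* 73 (1997), 245–57.
3. M. J. Best and R. R. Grauer. "Positively Weighted Minimum-Variance Portfolios and the Structure of Asset Expected Returns." *Journal of Financial and Quantitative Analysis* 27 (1992), 513–37.
4. T. J. Brennan and A. W. Lo. "Impossible Frontiers." *Management Science* 56 (2010), 905–23.
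5. G. Chamberlain. "A Characterization of the Distributions That Imply Mean-Variance Utility Functions." *Journal of Economic Theory* 29 (1983), 185–201.
6. P. Diaconis and D. Ylvisaker. "Conjugate Priors for Exponential Families." *Annals of Statistics* 7 (1979), 269–81.
7. R. C. Green. "Positively Weighted Portfolios on the Minimum-Variance Frontier." *Journal of Finance* 41 (1986), 1051–68.
8. C. D. Hardin. "On the Linearity of Regression." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61 (1982), 293–302.
9. W. S. Jewell. "Credible Means Are Exact Bayesian for Exponential Families." *ASTIN Bulletin* 8 (1974), 77–90.
10. A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics.* New York: Wiley, 1973.
11. A. Kraus and R. H. Litzenberger. "Skewness Preference and the Valuation of Risk Assets." *Journal of Finance* 31 (1976), 1085–1100.
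12. M. Levy and R. Roll. "(Im)Possible Frontiers: A Comment." *Critical Finance Review* 4 (2015), 139–48.
13. K.-C. Li and N. Duan. "Regression Analysis under Link Violation." *Annals of Statistics* 17 (1989), 1009–52.
14. R. Roll. "A Critique of the Asset Pricing Theory's Tests; Part I." *Journal of Financial Economics* 4 (1977), 129–76.
15. S. A. Ross. "Mutual Fund Separation in Financial Theory—The Separating Distributions." *Journal of Economic Theory* 17 (1978), 254–86.
16. P. A. Samuelson. "General Proof That Diversification Pays." *Journal of Financial and Quantitative Analysis* 2 (1967), 1–13.
17. J. Tiemann. "Exact Arbitrage Pricing and the Minimum-Variance Frontier." *Journal of Finance* 43 (1988), 327–38.
18. R. Wright. "Expectation Dependence of Random Variables, with an Application in Portfolio Theory." *Theory and Decision* 22 (1987), 111–24.
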